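\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\Text}{T_{\mathrm{ext}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\title{Contacts and exact convergence rates in multi-bang regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-bang regularization uses a convex, piecewise affine penalty to reconstruct a distributed parameter with known values $u_1<\dots<u_d$. We determine the exact order of its worst-case $L^1$ error under the discrepancy principle, for parameters with smooth disjoint interfaces and operators that are smoothing of order $a>3/2$. The order depends only on $a$ and on which values touch each other. It is $\delta^{1/2}$ if all jumps are between consecutive values, and also if all jumps are between $u_1$ and $u_d$. If both kinds of jump occur, however far apart, it drops to $\delta^{(2a+1)/(8a-4)}$. A single jump of any other kind gives $\delta^{2/(2a+1)}$, which no parameter choice can improve. For the Poisson source problem, the three exponents are $1/2$, $5/12$ and $2/5$. For the one-dimensional backward heat equation, the same three cases lead to H\"older, sub-H\"older and logarithmic convergence.
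\end{abstract}

\section{Introduction}

We study the linear inverse problem $Ku=y^\dag$ for a parameter $u^\dag$ on a bounded domain $\Omega\subset\R^n$ that is composed of finitely many known materials, with values $u_1<\dots<u_d$. Here $K$ is a bounded operator from $L^2(\Omega)$ to a Hilbert space $Y$. Given data with $\norm{y^\delta-y^\dag}_Y\le\delta$, Clason and Do \cite{CD} proposed to solve
\begin{equation}\label{eq:tikhonov}
 \min_{u\in L^2(\Omega)}\ \frac12\norm{Ku-y^\delta}_Y^2+\alpha\calG(u),
 \qquad \calG(u):=\int_\Omega g(u(x))\,dx,
\end{equation}
where $g$ is the piecewise affine interpolant of $v\mapsto v^2/2$ at the points $u_i$, and $g=\infty$ outside $[u_1,u_d]$. They select $\alpha$ by the discrepancy principle
\begin{equation}\label{eq:morozov}
 \delta<\norm{Ku_\alpha^\delta-y^\delta}_Y\le\tau\delta
\end{equation}
for a fixed $\tau>1$. Their analysis gives norm convergence without a rate, and a rate in Bregman distance under the source condition $\ran K^*\cap\partial\calG(u^\dag)\neq\emptyset$.

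The penalty $\calG$ is invariant under rearrangements and thus ignores where the materials are located. It does, however, impose an order on them. A minimizer of \eqref{eq:tikhonov} depends monotonically on an adjoint state. If that state is continuous, the minimizer cannot pass from $u_i$ to $u_j$ without visiting every admissible value in between. The true parameter is under no such restriction. This raises the question treated here: \emph{how does the accuracy of the method depend on which materials touch each other?}

We call a contact between the values $u_i<u_j$ \emph{consecutive} if $j=i+1$, \emph{extreme} if $(i,j)=(1,d)$ and $d\ge3$, and \emph{skipping} otherwise. Suppose that $K$ is smoothing of order $a>3/2$ and that the interfaces of $u^\dag$ are smooth and disjoint. Our main result (Theorem~\ref{thm:main}) states that, in every dimension, the worst-case $L^1$ error of \eqref{eq:tikhonov}--\eqref{eq:morozov} is bounded above and below by multiples of the following powers of $\delta$.
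\begin{center}
\begin{tabular}{llcc}
\toprule
class & contacts of $u^\dag$ & exponent & $a=2$\\
\midrule
I & all consecutive, or all extreme & $1/2$ & $1/2$\\
II & both consecutive and extreme, none skipping & $(2a+1)/(8a-4)$ & $5/12$\\
III & at least one skipping & $2/(2a+1)$ & $2/5$\\
\bottomrule
\end{tabular}
\end{center}
No source condition or active set condition is assumed. The second row shows that the rate is not that of the worst interface taken alone. An extreme interface is itself always recovered with accuracy $\delta^{1/2}$, but it degrades the recovery of consecutive interfaces elsewhere in the domain. For the backward heat equation, this interaction excludes every H\"older rate for every parameter choice (Theorem~\ref{thm:heat}).

\bigskip

We next place these results in the literature. The penalty is due to Clason and Kunisch \cite{CK14,CK16}; see \cite{CTW,Manns} for vector-valued versions. The closest earlier norm estimates rest on active set conditions, as in \cite{WW} for box constraints and in \cite{CDP} for multi-bang control; see also the thesis \cite{Do}. Applied to a nondegenerate source element, the argument of \cite[Thm.~3.2, Lem.~3.3]{CDP} gives $O(\delta^{1/2})$, so we do not regard the \emph{upper} bound in class I as new. As we will see, a source element exists only if all contacts are consecutive. That a continuous adjoint state allows only consecutive switches is known in multilevel control as the staircase property \cite{BZ}. The exponent in class III is the familiar one for the squared $L^2$ error of linear regularization on $B^{1/2}_{2,\infty}$; cf.~\cite{HW}. Rates in $L^1$ for piecewise constant images under a total variation penalty are given in \cite{HoW}.

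Our upper bounds use approximate source elements in the spirit of \cite{Hofmann}, and the relevance of the defect $\calG(u^\dag)-\calG(u)$ is known from \cite{HKM}. In class II we use two certificates in succession, as in facial reduction \cite{BW,Sturm}. By itself this gives the exponent $1/4$, and the sharp one requires a further length scale. We are not aware of earlier rates for \eqref{eq:tikhonov} in classes II and III, of matching lower bounds in any class, or of a classification by contacts.

\bigskip

Section~\ref{sec:contacts} fixes the setting and reduces norm estimates near an interface to one dimension. Upper bounds are derived in Section~\ref{sec:upper}, and lower bounds valid for all parameter choices in Section~\ref{sec:lower}. In Section~\ref{sec:exact} we construct Tikhonov minimizers that attain the remaining upper bounds and obtain the main theorem. Section~\ref{sec:examples} treats the Poisson source problem and the backward heat equation.

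\section{Interfaces and contacts}\label{sec:contacts}

Let $d\ge2$, let $m_i:=\frac12(u_i+u_{i+1})$ for $1\le i<d$, and set $m_0:=-\infty$, $m_d:=\infty$. Since $m_i$ is the slope of $g$ on $[u_i,u_{i+1}]$, we have
\begin{equation}\label{eq:dg}
 \partial g(u_i)=[m_{i-1},m_i]\cap\R,\qquad m_i\in\partial g(v)\quad\text{for all }v\in[u_i,u_{i+1}].
\end{equation}
We recall from \cite{CD} that $\partial\calG$ is computed pointwise, that \eqref{eq:tikhonov} has a minimizer, and that $u$ is a minimizer if and only if
\begin{equation}\label{eq:optimality}
 y^\delta-Ku=\alpha w\quad\text{for some $w\in Y$ with}\quad K^*w\in\partial\calG(u).
\end{equation}
The values $u_2,\dots,u_{d-1}$ will be called \emph{intermediate}, and $\norm{\cdot}_r$ is the norm of $L^r(\Omega)$.

Unless stated otherwise, we assume the following for some open set $\omega\subset\Omega$ and some $a>3/2$.
\begin{itemize}
\item[(K1)] $\norm{Kv}_Y\le C\norm{v}_{H^{-a}(\R^n)}$ for all $v\in L^2(\Omega)$ that vanish outside $\omega$.
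\item[(K2)] Every $p\in C_c^\infty(\omega)$ can be written as $p=K^*w$ with $\norm{w}_Y\le C\norm{p}_{H^a(\R^n)}$.
\item[(U)] $u^\dag\in BV(\Omega)$ is nonconstant and takes values in $\{u_1,\dots,u_d\}$. There is an index $b$ with $m_{b-1}<0<m_b$ such that $u^\dag-u_b$ has compact support in $\omega$.
\end{itemize}
Conditions (K1) and (K2) say that $K$ is smoothing of order $a$ in the interior. In (U), the background $u_b$ is the admissible value preferred by the penalty, which allows us to disregard boundary conditions. Throughout, $\delta$ is sufficiently small. The constants $c,C>0$ may depend on $K$, $g$, $u^\dag$ and $\tau$, but not on $\delta$, $y^\delta$, $\alpha$ or the small length scales introduced below.

We measure the worst-case error of the discrepancy principle and of the best possible parameter choice by
\begin{align*}
 E(\delta)&:=\sup\left\{\norm{u_\alpha^\delta-u^\dag}_1:\ \norm{y^\delta-y^\dag}_Y\le\delta,\ \alpha>0,\ u_\alpha^\delta\text{ solves \eqref{eq:tikhonov} and satisfies \eqref{eq:morozov}}\right\},\\
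 E_*(\delta)&:=\sup_{\norm{y^\delta-y^\dag}_Y\le\delta}\inf\left\{\norm{u_\alpha^\delta-u^\dag}_1:\ \alpha>0,\ u_\alpha^\delta\text{ solves \eqref{eq:tikhonov}}\right\}.
\end{align*}
By \eqref{eq:optimality} and the monotonicity of $\partial\calG$,
\[
 \norm{K(u^\delta_\alpha-u^\delta_{\alpha'})}_Y\le|1-\alpha'/\alpha|\,\norm{Ku_\alpha^\delta-y^\delta}_Y,
\]
so the residual norm is a continuous function of $\alpha$. Its upper limit for $\alpha\to0$ is at most $\delta$, and its limit for $\alpha\to\infty$ is $\norm{Ku_b-y^\delta}_Y$. Since $Ku_b\ne y^\dag$ by (K2), condition \eqref{eq:morozov} can be met for all data once $\delta$ is small. In particular, $E_*(\delta)\le E(\delta)$.

Suppose now that $u^\dag$ jumps from $u_i$ to $u_j$, $i<j$, across a smooth hypersurface in $\omega$ (a point if $n=1$), and let $\Sigma$ be a relatively compact open piece of it. Let $J(s,r)$ be the Jacobian of the normal coordinates $x=s+r\nu(s)$. For a small $\eps_0>0$, we replace $r$ by $t:=\eps_0^{-1}\int_0^rJ(s,r')\,dr'$. This yields smooth coordinates $(s,t)\in\Sigma\times(-2,2)$ on an open subset of $\omega$ such that
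\begin{equation}\label{eq:collar}
 dx=d\mu(s)\,dt,\qquad u^\dag=u_i\ \text{ for }t<0,\qquad u^\dag=u_j\ \text{ for }t>0,
\end{equation}
where $\mu$ is $\eps_0$ times the surface measure. In this situation we say that $u^\dag$ has a \emph{contact of type $(i,j)$} along $\Sigma$. We call $\{|t|<2\}$ its \emph{collar} and $T_\Sigma:=\{|t|<1\}$ its \emph{tube}.

\begin{definition}
The parameter $u^\dag$ is a \emph{smooth partition} if it is locally constant outside finitely many disjoint, compact, connected, smooth hypersurfaces without boundary in $\omega$, across each of which it jumps. These are its \emph{interfaces}, and we choose their collars disjoint. We say that $u^\dag$ is of
\begin{itemize}
\item \emph{class I} if it is a smooth partition whose contacts are all consecutive or all extreme;
\item \emph{class II} if it is a smooth partition with both consecutive and extreme contacts, but no skipping contact;
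\item \emph{class III} if it has a skipping contact.
\end{itemize}
\end{definition}

Every smooth partition belongs to exactly one class. Class III needs only one smooth piece of interface and so permits corners and junctions. For $d\ge4$, it contains every parameter in which three values are pairwise in contact.

Fix numbers $q_k\in(m_{k-1},m_k)$ with $q_b=0$, and let $q:=q_k$ on $\{u^\dag=u_k\}$. A \emph{profile} for an interface of type $(i,j)$ is a function $P\in C^\infty(\R)$ with $P=q_i$ on $(-\infty,-1]$ and $P=q_j$ on $[1,\infty)$. If $P$ is a profile and $0<\ell\le1$, then so is $P_\ell:=P(\cdot/\ell)$, and
\begin{equation}\label{eq:scaling}
 \norm{P_\ell'}_{H^{a-1}(\R)}\le\ell^{1/2-a}\norm{P'}_{H^{a-1}(\R)}.
\end{equation}
Given a profile $P_\Sigma$ for each interface of a smooth partition, the \emph{glued function} $p\in C_c^\infty(\omega)$ equals $P_\Sigma(t)$ on $T_\Sigma$ and $q$ elsewhere. Finally, $\psi\otimes f$ denotes the function that equals $\psi(s)f(t)$ on a given collar and vanishes outside it.

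\begin{lemma}[Reduction to one dimension]\label{lem:reduction}\leavevmode
\begin{itemize}
\item[(i)] Fix a contact along $\Sigma$ and $\psi\in C_c^\infty(\Sigma)$. Then $\norm{K(\psi\otimes f)}_Y\le C\norm{f}_{H^{-a}(\R)}$ for all bounded $f$ supported in $[-1,1]$. If in addition $\int f\,dt=0$, then
\[
 \norm{K(\psi\otimes f)}_Y\le C\int|t|\,|f(t)|\,dt.
\]
\item[(ii)] Every glued function has the form $p=K^*w$ with $\norm{w}_Y\le C\big(1+\sum_\Sigma\norm{P_\Sigma'}_{H^{a-1}(\R)}\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\zeta\in C_c^\infty(-2,2)$ with $\zeta\ge0$ and $\zeta=1$ on $[-1,1]$, and let $Sf:=\psi\otimes(\zeta f)$. By \eqref{eq:collar}, its $L^2$ adjoint is $(S^*\varphi)(t)=\zeta(t)\int_\Sigma\psi(s)\varphi(s,t)\,d\mu(s)$. The chain rule shows that $S:H^k(\R)\to H^k(\R^n)$ and $S^*:H^k(\R^n)\to H^k(\R)$ are bounded for all integers $k\ge0$. By interpolation and duality, $S:H^{\pm a}(\R)\to H^{\pm a}(\R^n)$ is bounded.

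Together with (K1), this gives the first claim in (i). The second follows from $|\hat f(\xi)|\le|\xi|\int|t||f|\,dt$, because $\xi^2(1+\xi^2)^{-a}$ is integrable for $a>3/2$.

For (ii), subtract from $p$ a fixed glued function with profiles $P^0_\Sigma$. The difference is $\sum_\Sigma1\otimes(P_\Sigma-P^0_\Sigma)$, and each $P_\Sigma-P^0_\Sigma$ is supported in $[-1,1]$. The claim follows from the boundedness of $S$, Poincar\'e's inequality and (K2).
\end{proof}

\section{Upper bounds}\label{sec:upper}

In this section, $u$ is any minimizer of \eqref{eq:tikhonov} that satisfies \eqref{eq:morozov}, and $z:=u-u^\dag$. Comparing the Tikhonov functional at $u$ and at $u^\dag$, and using the triangle inequality, we find
\begin{equation}\label{eq:basic}
 \calG(u)\le\calG(u^\dag),\qquad\norm{Kz}_Y\le(1+\tau)\delta,\qquad|z|\le u_d-u_1.
\end{equation}
For $p\in L^2(\Omega)$, we define the \emph{margin}
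\[
 \gamma_p(x):=\min\{m_k-p(x),\,p(x)-m_{k-1}\}\qquad\text{where }u^\dag(x)=u_k.
\]
It is negative exactly where $p(x)\notin\partial g(u^\dag(x))$. It satisfies $|\gamma_p-\gamma_{\tilde p}|\le|p-\tilde p|$, and $\gamma_q\ge\gamma_0$ for a constant $\gamma_0>0$.

\begin{lemma}\label{lem:margin}
If $p=K^*w$, then $\int_\Omega\gamma_p|z|\,dx\le(1+\tau)\delta\norm{w}_Y$.
\end{lemma}
\begin{proof}
Consider a point with $u^\dag=u_k$. By \eqref{eq:dg}, the difference $g(u)-g(u^\dag)$ is at least $m_kz$ if $z>0$ and at least $m_{k-1}z$ if $z<0$. Hence $\gamma_p|z|\le g(u)-g(u^\dag)-pz$. Now integrate and use \eqref{eq:basic}.
\end{proof}

The first rate holds for all parameters satisfying (U), whatever their contacts.

\begin{proposition}[General rate]\label{prop:bv}
We have $E(\delta)\le C\delta^{2/(2a+1)}$.
\end{proposition}
\begin{proof}
The function $q$ is a Lipschitz function of $u^\dag$, so it is bounded and of bounded variation, and it has compact support in $\omega$. Let $p\in C_c^\infty(\omega)$ be its mollification at a small scale $\ell$. Then $\norm{p-q}_1\le C\ell$, and for integers $k\ge1$ we have $\norm{D^kp}_\infty\le C\ell^{-k}$ and $\norm{D^kp}_1\le C\ell^{1-k}$. Thus $\norm{p}_{H^k}\le C\ell^{1/2-k}$, and $\norm{p}_{H^a}\le C\ell^{1/2-a}$ by interpolation. Since $\gamma_p\ge\gamma_0-|p-q|$, Lemma~\ref{lem:margin} and (K2) yield
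\[
 \gamma_0\norm{z}_1\le C\ell+C\delta\ell^{1/2-a}.
\]
It remains to take $\ell=\delta^{2/(2a+1)}$.
\end{proof}

For better rates we use the splitting that underlies active set conditions \cite{WW,CDP}. Distinguishing between $|t|<h$ and $|t|\ge h$ gives
\begin{equation}\label{eq:split}
 \int_{T_\Sigma}|z|\,dx\le Ch+\frac\ell h\int_{T_\Sigma}\min\{|t|/\ell,1\}\,|z|\,dx\qquad\text{for }0<h\le\ell\le1.
\end{equation}
Let $\Text$ be the union of the tubes of all extreme interfaces.

\begin{proposition}[Improved rates]\label{prop:upper}
In class I, $E(\delta)\le C\delta^{1/2}$. In class II, $E(\delta)\le C\delta^{(2a+1)/(8a-4)}$. In both classes,
\begin{equation}\label{eq:extreme}
 \int_{\Text}|z|\,dx\le C\delta^{1/2}.
\end{equation}
\end{proposition}
\begin{proof}
On the collar of an extreme interface, the constraint $u_1\le u\le u_d$ implies $tz\le0$. Let $\varphi:=1\otimes(t\zeta)\in C_c^\infty(\omega)$, with $\zeta$ as in the proof of Lemma~\ref{lem:reduction}. By (K2) and \eqref{eq:basic},
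\[
 \int_{T_\Sigma}|t||z|\,dx\le-\dual{\varphi,z}\le C\delta.
\]
Now \eqref{eq:extreme} follows from \eqref{eq:split} with $\ell=1$ and $h=\delta^{1/2}$.

Next, fix an arbitrary profile for each extreme interface. For each interface of type $(i,i+1)$, fix a nondecreasing profile $P$ with $P(0)=m_i$ and $P'(0)>0$, and use its rescaling $P_\ell$. By Lemma~\ref{lem:reduction} and \eqref{eq:scaling}, the glued function is $p=K^*w$ with $\norm{w}_Y\le C\ell^{1/2-a}$. Its margin satisfies
\begin{equation}\label{eq:margins}
 \gamma_p\ge\begin{cases}
 c\min\{|t|/\ell,1\}&\text{on the consecutive tubes},\\
 -C&\text{on }\Text,\\
 \gamma_0&\text{elsewhere}.
 \end{cases}
\end{equation}
Lemma~\ref{lem:margin} therefore gives
\[
 \int_{\Omega\setminus\Text}\gamma_p|z|\,dx\le CR,\qquad R:=\delta\ell^{1/2-a}+\int_{\Text}|z|\,dx.
\]
If all contacts are extreme, we take $\ell=1$ and obtain $\norm{z}_1\le CR\le C\delta^{1/2}$. Otherwise, \eqref{eq:split} and \eqref{eq:margins} show that
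\begin{equation}\label{eq:twoscale}
 \norm{z}_1\le C\left(h+\frac\ell hR\right)\qquad\text{for }0<h\le\ell\le1.
\end{equation}
If all contacts are consecutive, we take $\ell=1$, so that $R=\delta$, and $h=\delta^{1/2}$. In class II we take $\ell=\delta^{1/(2a-1)}$, so that $R\le C\delta^{1/2}$, and
\[
 h=(\ell\delta^{1/2})^{1/2}=\delta^{(2a+1)/(8a-4)}.
\]
This choice satisfies $h\le\ell$ because $2a-1>2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Our lower bounds are built on the dipole
\[
 D_h:=\chi_{(-h,0)}-\chi_{(0,h)},
\]
which smears a jump over a layer of width $2h$. By Lemma~\ref{lem:reduction}, it changes the data by $O(h^2)$. The next lemma reduces this change further by a small correction on one side of the interface. Fix an integer $M\ge a$ and disjoint closed intervals $I_1,\dots,I_M\subset(\frac12,1)$ of positive length.

\begin{lemma}\label{lem:dipole}
For $0<4h\le\ell\le1$, there is a function $B_{h,\ell}=\sum_{k=1}^M\lambda_k\chi_{\ell I_k}$ such that
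\[
 |\lambda_k|\le C(h/\ell)^2\qquad\text{and}\qquad\norm{D_h+B_{h,\ell}}_{H^{-a}(\R)}\le Ch^2\ell^{a-3/2}.
\]
\end{lemma}
\begin{proof}
Let $\eta:=h/\ell$. A polynomial of degree less than $M$ with zero mean on every $I_k$ has $M$ zeros and hence vanishes. The matrix with entries $\int_{I_k}t^j\,dt$, $0\le j<M$, $1\le k\le M$, is therefore invertible. All moments of $D_\eta$ are bounded by $\eta^2$. We can thus choose $|\lambda_k|\le C\eta^2$ such that $F:=D_\eta+\sum_k\lambda_k\chi_{I_k}$ has vanishing moments of the orders $0,\dots,M-1$. Since $F$ is supported in $[-1,1]$ and $\int|t||F|\,dt\le C\eta^2$, Taylor's formula gives
\[
 |\hat F(\xi)|\le C\eta^2\min\{|\xi|,|\xi|^M\}.
\]
Finally, $D_h+B_{h,\ell}=F(\cdot/\ell)$, and $3/2<a\le M$ implies
\[
 \norm{F(\cdot/\ell)}_{H^{-a}}^2\le C\ell^{2a+1}\int|\xi|^{-2a}|\hat F(\xi)|^2\,d\xi\le C\ell^{2a+1}\eta^4.\qedhere
\]
\end{proof}

The correction takes both signs, so it can only be added where $u^\dag$ has an intermediate value. This is what distinguishes extreme from skipping contacts. Since $D_h$ is odd, we may use $-B_{h,\ell}(-t)$ instead of $B_{h,\ell}(t)$ if the intermediate value lies on the side $t<0$.

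Let $v\in\dom\calG$. For the data $y^\delta=Kv$ and any $\alpha>0$, each minimizer $u$ of \eqref{eq:tikhonov} satisfies $\calG(u)\le\calG(v)$. Since $g$ is Lipschitz on its domain, it follows that
\begin{equation}\label{eq:competitor}
 E_*(\delta)\ge c\,\big(\calG(u^\dag)-\calG(v)\big)\qquad\text{whenever }\norm{K(v-u^\dag)}_Y\le\delta.
\end{equation}
This argument does not use the special form of $g$, so we state its consequence for general integrands.

\begin{proposition}[Arbitrary parameter choice]\label{prop:lower}
Let $g$ be any convex Lipschitz function on $[u_1,u_d]$, extended by $\infty$. Suppose that $u^\dag$ has a contact of type $(i,j)$ and that $g$ is not affine on $[u_i,u_j]$. Then $E_*(\delta)\ge c\delta^{1/2}$. If $(i,j)\ne(1,d)$, then $E_*(\delta)\ge c\delta^{2/(2a+1)}$.
\end{proposition}
\begin{proof}
Let $\beta:=\frac12(u_j-u_i)$. By assumption, $\kappa:=g(u_i)+g(u_j)-2g(u_i+\beta)>0$. Fix $\psi\in C_c^\infty(\Sigma)$ with $0\le\psi\le1$ and $\psi\not\equiv0$. For $v=u^\dag+\beta\,\psi\otimes D_h$, the convexity of $g$ and \eqref{eq:collar} give
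\[
 \calG(u^\dag)-\calG(v)\ge\kappa h\int_\Sigma\psi\,d\mu,
\]
while $\norm{K(v-u^\dag)}_Y\le Ch^2$ by Lemma~\ref{lem:reduction}. The first claim follows from \eqref{eq:competitor} with $h=c\delta^{1/2}$.

If $(i,j)\ne(1,d)$, one of the two values is intermediate, say $u_j$. Let $h=\eta\ell$ and $v=u^\dag+\beta\,\psi\otimes(D_h+B_{h,\ell})$. For small $\eta$ we have $v\in\dom\calG$ and
\[
 \calG(u^\dag)-\calG(v)\ge(\kappa\eta-C\eta^2)\,\ell\int_\Sigma\psi\,d\mu.
\]
We fix $\eta$ so that the right-hand side is at least $c\ell$. Lemmas~\ref{lem:reduction} and \ref{lem:dipole} yield $\norm{K(v-u^\dag)}_Y\le C\ell^{a+1/2}$, and we apply \eqref{eq:competitor} with $\ell=c\delta^{2/(2a+1)}$.
\end{proof}

For the multi-bang integrand, the hypothesis holds precisely at nonconsecutive contacts. The proof also identifies the scope of the source condition used in \cite{CD}.

\begin{corollary}[Source condition]\label{cor:source}
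A smooth partition satisfies $\ran K^*\cap\partial\calG(u^\dag)\ne\emptyset$ if and only if all its contacts are consecutive.
\end{corollary}
\begin{proof}
Sufficiency follows from \eqref{eq:margins}. Conversely, the source condition implies $\calG(u^\dag)-\calG(v)\le C\norm{K(v-u^\dag)}_Y$ for all $v$. At a nonconsecutive contact, the first competitor above violates this as $h\to0$.
\end{proof}

One could try to avoid the slow rate by removing the kinks of $g$ at the skipped values. This fails as soon as one of these values is present elsewhere in $\Omega$.

\begin{corollary}[Other integrands]\label{cor:integrands}
Let $u^\dag$ have a skipping contact of type $(i,j)$ and take a value $u_k$, $i<k<j$, on a set of positive measure. Then $E(\delta)\ge c\delta^{2/(2a+1)}$ for every convex Lipschitz integrand on $[u_1,u_d]$ for which \eqref{eq:morozov} can be met for all data of small noise level.
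\end{corollary}
\begin{proof}
By Proposition~\ref{prop:lower}, we may assume that the integrand is affine on $[u_i,u_j]$. Let $A:=\omega\cap\{u^\dag=u_k\}$, which has positive measure, and $\eps:=\frac12\min\{u_k-u_i,u_j-u_k\}$. Let $u$ satisfy \eqref{eq:tikhonov} and \eqref{eq:morozov} for the data $y^\dag$, and set $A':=A\cap\{|u-u_k|<\eps\}$. If $|A'|\le|A|/2$, then $E(\delta)\ge\eps|A|/2$.

Otherwise, choose $v_l\rightharpoonup0$ in $L^2(\Omega)$ with $|v_l|=\eps\chi_{A'}$. By (K1), $\norm{Kv_l}_Y\le\delta$ for large $l$. The subdifferential of the penalty is the same at $u$ and at $u+v_l$. By \eqref{eq:optimality}, $u+v_l$ is thus a minimizer for the data $y^\dag+Kv_l$, with the same residual. Hence $2E(\delta)\ge\norm{v_l}_1\ge\eps|A|/2$. In both cases, $E(\delta)$ stays bounded away from zero.
\end{proof}

\section{Exact convergence rates}\label{sec:exact}

We return to the multi-bang integrand. Smearing a consecutive interface does not change $\calG$, so \eqref{eq:competitor} cannot detect the error there. Instead, we prescribe a reconstruction together with a subgradient and read off the data from \eqref{eq:optimality}. The difficulty is that \eqref{eq:morozov} requires the residual to be \emph{larger} than the noise. The following angle condition ensures this.

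\begin{lemma}\label{lem:realize}
Suppose there are $\theta,\Theta>0$ such that for every small $\rho>0$ there exist $v_\rho\in\dom\calG$ and $w\ne0$ with
\begin{equation}\label{eq:angle}
 K^*w\in\partial\calG(v_\rho),\qquad\norm{K(v_\rho-u^\dag)}_Y\le\Theta\rho,\qquad\dual{K^*w,v_\rho-u^\dag}\le-\theta\rho\norm{w}_Y.
\end{equation}
Let $1<\sigma\le\tau_0:=(1+\theta^2/\Theta^2)^{1/2}$ and $\rho=\theta\delta/\Theta^2$. Then $v_\rho$ minimizes \eqref{eq:tikhonov} for some $\alpha>0$ and some $y^\delta$ with $\norm{y^\delta-y^\dag}_Y\le\delta$ and $\norm{Kv_\rho-y^\delta}_Y=\sigma\delta$. In particular, $E(\delta)\ge\norm{v_\rho-u^\dag}_1$ for every $\tau>1$.
\end{lemma}
\begin{proof}
Set $\alpha:=\sigma\delta/\norm{w}_Y$ and $y^\delta:=Kv_\rho+\alpha w$. Then \eqref{eq:optimality} holds, the residual norm is $\sigma\delta$, and
\[
 \norm{y^\delta-y^\dag}_Y^2\le\Theta^2\rho^2-2\sigma\delta\theta\rho+\sigma^2\delta^2\le\left(\sigma^2-\theta^2/\Theta^2\right)\delta^2\le\delta^2.
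\]
For the last claim, take $\sigma=\min\{\tau,\tau_0\}$.
\end{proof}

\begin{proposition}[Consecutive contacts]\label{prop:consecutive}
If $u^\dag$ is a smooth partition with only consecutive contacts, then $E(\delta)\ge c\delta^{1/2}$.
\end{proposition}
\begin{proof}
For each interface, of type $(i,i+1)$ say, fix a nondecreasing profile that equals $m_i$ on $[-\frac12,\frac12]$. The glued function $p=K^*w$ belongs to $\partial\calG(u^\dag)$. Now select one interface $\Sigma$, of type $(i,i+1)$, and note that $m_i\neq0$ by (U). Let $e:=-\chi_{(1/4,1/2)}$ if $m_i>0$ and $e:=\chi_{(-1/2,-1/4)}$ if $m_i<0$. With $h:=\rho^{1/2}$ and $\beta:=\frac12(u_{i+1}-u_i)$, set
\[
 v_\rho:=u^\dag+1\otimes(\beta D_h+\rho e).
\]
Wherever $v_\rho\ne u^\dag$, we have $v_\rho\in[u_i,u_{i+1}]$ and $p=m_i$. Thus $p\in\partial\calG(v_\rho)$. Moreover,
\[
 \norm{K(v_\rho-u^\dag)}_Y\le C\rho,\qquad\dual{p,v_\rho-u^\dag}=-\tfrac14|m_i|\,\mu(\Sigma)\,\rho.
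\]
Since $w$ is independent of $\rho$, this is \eqref{eq:angle}. The claim follows from $\norm{v_\rho-u^\dag}_1\ge c\rho^{1/2}$.
\end{proof}

The next construction is the central one. We fill each extreme interface with thin layers of the intermediate values, which makes the inner product in \eqref{eq:angle} negative enough to allow a subgradient of large norm. Such a subgradient can oscillate near a consecutive interface, and there it can accommodate the correction from Lemma~\ref{lem:dipole}.

\begin{proposition}[Mixed contacts]\label{prop:mixed}
In class II, $E(\delta)\ge c\delta^{(2a+1)/(8a-4)}$.
\end{proposition}
\begin{proof}
For small $\rho>0$ and a number $\eps\in(0,1]$ to be fixed below, let
\[
 r:=\rho^{1/2},\qquad\ell:=r^{2/(2a-1)},\qquad h:=\eps(r\ell)^{1/2}.
\]
Then $\ell^{a-1/2}=r$, and $h/\ell\to0$ as $\rho\to0$ because $a>3/2$. For each interface we define a profile $P$ and a function $f$ supported in $[-1,1]$ such that $P\in\partial g(u^\dag+f)$ almost everywhere on its tube. The constants in steps (i)--(iii) are independent of $\eps$.

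\smallskip
\emph{(i) Extreme interfaces.} Let $\bar u:=\frac12(u_1+u_d)$, and fix $\zeta_0\in C_c^\infty(-1,1)$ with $0\le\zeta_0\le1$ and $\zeta_0=1$ on $[-\frac12,\frac12]$. On the collar, $q=q_1$ for $t<0$ and $q=q_d$ for $t>0$. Set
\[
 P(t):=\zeta_0(t)\left(\bar u+\frac tr\right)+(1-\zeta_0(t))\,q.
\]
This is a profile with $\norm{P'}_{H^{a-1}}\le C/r$. For small $r$, we have $P<m_1$ on $(-\infty,-\frac12]$ and $P>m_{d-1}$ on $[\frac12,\infty)$, and $P$ crosses the level $m_k$ only at $t_k:=r(m_k-\bar u)$. Hence $P\in\partial g(u^\dag+f)$ for
\[
 f:=\sum_{k=1}^{d-1}(u_{k+1}-u_k)\left(\chi_{(t_k,\infty)}-\chi_{(0,\infty)}\right).
\]
Since $\sum_k(u_{k+1}-u_k)m_k=\frac12(u_d^2-u_1^2)=\bar u(u_d-u_1)$, we obtain
\[
 \int f\,dt=0,\qquad\int tf\,dt=-\kappa_0r^2,\qquad\kappa_0:=\frac12\sum_{k=1}^{d-1}(u_{k+1}-u_k)(m_k-\bar u)^2.
\]
Here $\kappa_0>0$ because $d\ge3$. Furthermore, $tf\le0$, and $P=\bar u+t/r$ on the support of $f$. With Lemma~\ref{lem:reduction}, this gives
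\begin{equation}\label{eq:part1}
 \norm{K(1\otimes f)}_Y\le Cr^2,\qquad\int Pf\,dt=-\kappa_0r.
\end{equation}

\smallskip
\emph{(ii) One consecutive interface.} Select an interface $\Sigma'$ of type $(i,i+1)$. As $d\ge3$, one of its two values is intermediate. We assume that this is $u_{i+1}$; the other case is symmetric. Let $\beta:=\frac12(u_{i+1}-u_i)$ and
\[
 f:=\beta(D_h+B_{h,\ell}),
\]
with the coefficients $\lambda_k$ from Lemma~\ref{lem:dipole}. Choose a profile $Q$ such that
\begin{gather*}
 q_i\le Q\le m_i\ \text{ on }(-\infty,0],\qquad Q=m_i\ \text{ on }[-\tfrac14,\tfrac14],\qquad m_i\le Q\le m_{i+1}\ \text{ on }[0,\infty),\\
 Q=m_{i+1}\ \text{ on }I_k\text{ if }\lambda_k>0,\qquad Q=m_i\ \text{ on }I_k\text{ if }\lambda_k\le0.
\end{gather*}
There are only $2^M$ sign patterns, so $Q$ can be taken from a fixed finite family. By \eqref{eq:scaling}, the profile $P:=Q(\cdot/\ell)$ satisfies $\norm{P'}_{H^{a-1}}\le C\ell^{1/2-a}=C/r$.

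We check the inclusion $P\in\partial g(u^\dag+f)$ using \eqref{eq:dg}. For $|t|<h$, the value $u^\dag+f$ is the midpoint of $[u_i,u_{i+1}]$, and $P=m_i$. On $\ell I_k$, we have $u^\dag+f=u_{i+1}+\beta\lambda_k$. For small $\rho$, this lies in $[u_{i+1},u_{i+2}]$ if $\lambda_k>0$ and in $[u_i,u_{i+1}]$ otherwise, and $P$ is the slope of $g$ on the respective interval. At all other points, $f=0$ and $P\in\partial g(u^\dag)$.

Since $P$ is constant on the support of $D_h$, we have $\int PD_h\,dt=0$. Lemmas~\ref{lem:reduction} and \ref{lem:dipole} thus yield
\begin{equation}\label{eq:part2}
 \norm{K(1\otimes f)}_Y\le Ch^2\ell^{a-3/2}=C\eps^2r^2,\qquad\left|\int Pf\,dt\right|\le C\frac{h^2}{\ell}=C\eps^2r.
\end{equation}

\smallskip
\emph{(iii) The other consecutive interfaces.} For type $(j,j+1)$, take $f=0$ and a fixed nondecreasing profile with $P(0)=m_j$.

\smallskip
Now let $v_\rho$ be the sum of $u^\dag$ and all the functions $1\otimes f$, and let $p$ be the glued function. Then $p=K^*w\in\partial\calG(v_\rho)$, where $\norm{w}_Y\le C/r$ by Lemma~\ref{lem:reduction}. There is at least one extreme interface, so \eqref{eq:part1} and \eqref{eq:part2} give
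\[
 \norm{K(v_\rho-u^\dag)}_Y\le Cr^2=C\rho,\qquad\dual{p,v_\rho-u^\dag}\le-(c-C\eps^2)\,r.
\]
We fix $\eps$ such that $c-C\eps^2>0$. Then $w\ne0$, and \eqref{eq:angle} holds because $\rho\norm{w}_Y\le Cr$. Finally,
\[
 \int_{T_{\Sigma'}}|v_\rho-u^\dag|\,dx\ge2\beta\mu(\Sigma')\,h=c\,\rho^{\frac14+\frac1{4a-2}}=c\,\rho^{(2a+1)/(8a-4)},
\]
and the claim follows from Lemma~\ref{lem:realize}.
\end{proof}

We can now state the main result, where $\asymp$ denotes two-sided bounds up to positive constants.

\begin{theorem}\label{thm:main}
Assume (K1) and (K2) with $a>3/2$, as well as (U), and let $\tau>1$. Then, as $\delta\to0$,
\[
 E(\delta)\asymp\begin{cases}
 \delta^{1/2}&\text{if $u^\dag$ is of class I},\\[2pt]
 \delta^{(2a+1)/(8a-4)}&\text{if $u^\dag$ is of class II},\\[2pt]
 \delta^{2/(2a+1)}&\text{if $u^\dag$ is of class III}.
 \end{cases}
\]
In class III, and in class I with extreme contacts, $E_*(\delta)\asymp E(\delta)$, so that no parameter choice has a better rate. Moreover, there is a $\tau_0>1$ such that the same three rates are exact for the rule $\norm{Ku_\alpha^\delta-y^\delta}_Y=\sigma\delta$ with any $\sigma\in(1,\tau_0]$.
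\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:bv} and \ref{prop:upper}. In class III and for purely extreme contacts, Proposition~\ref{prop:lower} gives matching lower bounds for $E_*$, and hence for every rule. The two remaining cases are Propositions~\ref{prop:consecutive} and \ref{prop:mixed}. In these, the residual norm can be prescribed by Lemma~\ref{lem:realize}.
\end{proof}

The three exponents are distinct, since
\[
 \frac12-\frac{2a+1}{8a-4}=\frac{2a-3}{8a-4}>0,\qquad\frac{2a+1}{8a-4}-\frac2{2a+1}=\frac{(2a-3)^2}{(8a-4)(2a+1)}>0.
\]
As $a\to\infty$, they tend to $1/2$, $1/4$ and $0$. In class II, the proof of Proposition~\ref{prop:upper} shows that the error outside the consecutive tubes is $O(\delta^{1/2})$. The loss caused by the extreme interfaces therefore occurs entirely at the consecutive ones.

\begin{remark}
The threshold $a=3/2$ is not an artifact of the proof. For $1\le a<3/2$, all three classes satisfy $E(\delta)\asymp\delta^{2/(2a+1)}$. Indeed, the proof of Proposition~\ref{prop:bv} is unchanged, while scaling now gives $\norm{D_h}_{H^{-a}}\le Ch^{a+1/2}$. If there is a nonconsecutive contact, the lower bound follows from the first competitor in Proposition~\ref{prop:lower}. Otherwise it follows from the proof of Proposition~\ref{prop:consecutive} with $h=\rho^{2/(2a+1)}$.
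\end{remark}

\section{Examples}\label{sec:examples}

The first example is the source problem from \cite{CD}, where $K=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions and $Y=L^2(\Omega)$. Our assumptions hold with $a=2$ for every $\omega\Subset\Omega$. For (K2), take $w=-\Delta p$. For (K1), choose $\varphi\in C_c^\infty(\Omega)$ with $\varphi=1$ on $\omega$. Interior regularity then gives
\[
 \dual{Kv,w}=\dual{v,\varphi Kw}\le C\norm{v}_{H^{-2}(\R^n)}\norm{w}_2.
\]

Let $(u_1,u_2,u_3)=(0,0.1,0.15)$. The first test parameter in \cite{CD} consists of a disc of value $u_3$ inside a disc of value $u_2$, on the background $u_1$. It is of class I, so its exact rate is $\delta^{1/2}$. By Proposition~\ref{prop:lower}, box-constrained quadratic regularization cannot do better than $\delta^{2/5}$ for this parameter, whatever the choice of $\alpha$. The kinks of the multi-bang penalty thus improve the order of convergence.

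For two separate discs of values $u_2$ and $u_3$, the exact rate is $\delta^{5/12}$. If the admissible set is then enlarged by a value $u_4=0.2$ that does not occur in $u^\dag$, the rate drops to $\delta^{2/5}$. The same drop happens for the nested discs if the unused value $0.05$ is admitted.

\bigskip

For the second example, let $\Omega=\omega=(0,\pi)$ and $Y=L^2(\Omega)$, and let $K$ be the Neumann heat semigroup at time $1$, that is,
\[
 K\cos(kx)=e^{-k^2}\cos(kx),\qquad k=0,1,2,\dots
\]
We keep (U), so that $u^\dag$ is a step function and in particular a smooth partition. Condition (K2) now fails for every $a$. However, $K$ is injective, so $E_*\le E$ still holds. Lemma~\ref{lem:margin}, \eqref{eq:split} and \eqref{eq:competitor} remain valid as well, since they use neither (K1) nor (K2).

\begin{theorem}\label{thm:heat}
For the backward heat equation and $\Lambda:=\log(1/\delta)$, we have
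\begin{align*}
 E(\delta)&\le C\delta^{1/2}&&\text{in class I},\\
 e^{-C\sqrt\Lambda}\le E_*(\delta)\le E(\delta)&\le e^{-c\sqrt\Lambda}&&\text{in class II},\\
 c\Lambda^{-2}\le E_*(\delta)\le E(\delta)&\le C\Lambda^{-1/2}&&\text{in class III}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\mathcal P_N$ be the space of cosine polynomials of degree at most $N$. Each $p\in\mathcal P_N$ is of the form $K^*w$ with $\norm{w}_Y\le e^{N^2}\norm{p}_2$.

\smallskip
\emph{(i) Upper bound in class III.} Let $p\in\mathcal P_N$ be the partial cosine sum of the step function $q$, so that $\norm{p-q}_2\le CN^{-1/2}$. By Lemma~\ref{lem:margin},
\[
 \gamma_0\norm{z}_1\le CN^{-1/2}\norm{z}_2+C\delta e^{N^2}.
\]
Since $\norm{z}_2^2\le C\norm{z}_1$, this implies $\norm{z}_1\le C(N^{-1}+\delta e^{N^2})$. We take $N=\lfloor\sqrt{\Lambda/2}\rfloor$.

\smallskip
\emph{(ii) Upper bounds in classes I and II.} If all jump points $x_l$ are extreme, then $\varphi=\pm\prod_l(\cos x-\cos x_l)$ satisfies $\varphi z\le0$ for one choice of sign. Hence $\int|\varphi||z|\,dx\le C\delta$. The only zeros of $\varphi$ in $[0,\pi]$ are the $x_l$, and they are simple, so \eqref{eq:split} gives $\norm{z}_1\le C\delta^{1/2}$.

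In the other cases, take the glued function from \eqref{eq:margins} with $\ell=1$. Its cosine series converges in $C^1$. After a small correction by Lagrange interpolation, we obtain a fixed cosine polynomial that is as close to it in $C^1$ as we wish and agrees with it at the jump points. This polynomial still satisfies \eqref{eq:margins}, with other constants. As in \eqref{eq:twoscale}, it follows that
\begin{equation}\label{eq:heat}
 \norm{z}_1^2\le C\left(\delta+\int_{\Text}|z|\,dx\right),
\end{equation}
which completes class I.

In class II, let $x_0$ be an extreme jump point with tube $T$. By the Weierstrass theorem, there is a cosine polynomial $W$ with $W\ge1$ on $T$ and $|W|\le\frac12$ outside the collar. For $k\ge1$, let $\varphi:=\pm(\cos x-\cos x_0)W^{2k}$, with the sign chosen such that $\varphi z\le0$ on the collar. Its degree is at most $Ck$ and $\norm{\varphi}_\infty\le e^{Ck}$. Therefore
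\[
 c\int_T|t||z|\,dx\le|\dual{\varphi,z}|+C4^{-k}\le C\delta e^{Ck^2}+C4^{-k}.
\]
We take $k=\lfloor\eps\sqrt\Lambda\rfloor$ for a small fixed $\eps>0$ and apply \eqref{eq:split} and \eqref{eq:heat}.

\smallskip
\emph{(iii) Lower bounds.} In class II, select an extreme jump and an interval $J\Subset\Omega$ on which $u^\dag$ equals an intermediate value. In class III, select a skipping jump, and let $J$ be a half of its tube on which $u^\dag$ is intermediate. Let $t$ be the coordinate at the selected jump. We claim that, for $N\ge1$,
\begin{equation}\label{eq:markov}
 \sup_{|t|<h}|p'|\le A_N\norm{p}_{L^1(J)}\qquad\text{for all }p\in\mathcal P_N,\ 0<h\le1/A_N,
\end{equation}
where $A_N=e^{CN}$ in class II and $A_N=CN^4$ in class III.

To see this, write $p(x)=V(\cos x)$ with an algebraic polynomial $V$ of degree at most $N$. For an interval $I\subset[-1,1]$, the inequalities of Markov, Nikolskii and Chebyshev (see \cite{BE}) state that
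\begin{gather*}
 \norm{V'}_{L^\infty(I)}\le\frac{2N^2}{|I|}\norm{V}_{L^\infty(I)},\qquad
 \norm{V}_{L^\infty(I)}\le\frac{CN^2}{|I|}\norm{V}_{L^1(I)},\\
 \norm{V}_{L^\infty(-1,1)}\le(C/|I|)^N\norm{V}_{L^\infty(I)}.
\end{gather*}
Since the cosine is bi-Lipschitz on compact subintervals of $\Omega$, these give \eqref{eq:markov} in class II. In class III, we apply the second inequality on the interval $J_h:=J\cup\{|t|<h\}$ to get
\[
 \norm{p}_{L^\infty(J_h)}\le CN^2\left(\norm{p}_{L^1(J)}+h\norm{p}_{L^\infty(J_h)}\right).
\]
The last term can be absorbed for $h\le1/A_N$, and Markov's inequality on $J_h$ yields \eqref{eq:markov}.

Now let $h=\eps/A_N$. By \eqref{eq:markov}, $|\dual{1\otimes D_h,p}|\le C\eps h\norm{p}_{L^1(J)}$ for all $p\in\mathcal P_N$. The Hahn--Banach theorem provides a function $B$ vanishing outside $J$, with $\norm{B}_\infty\le C\eps h$, such that $1\otimes D_h+B$ is orthogonal to $\mathcal P_N$. Let $\beta$ be half the height of the selected jump, and set $v:=u^\dag+\beta(1\otimes D_h+B)$. For a small fixed $\eps$, we find as in the proof of Proposition~\ref{prop:lower} that
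\[
 v\in\dom\calG,\qquad\calG(u^\dag)-\calG(v)\ge ch,\qquad\norm{K(v-u^\dag)}_Y\le Ce^{-N^2}.
\]
Both lower bounds follow from \eqref{eq:competitor} with $N=\lceil2\sqrt\Lambda\rceil$.
\end{proof}

\section{Conclusion}

For a parameter with smooth disjoint interfaces, the worst-case rate of multi-bang regularization under the discrepancy principle can be read off from the list of materials that touch. In class I the exponent does not depend on the smoothing order $a>3/2$, in class II it stays above $1/4$, and in class III it tends to zero as $a$ grows. In practice, admissible values that do not occur in the object should be avoided, since they can turn a consecutive or extreme contact into a skipping one.

Several questions remain open. In class II and for purely consecutive contacts, the matching lower bounds of Theorem~\ref{thm:main} concern the discrepancy principle, and we have not determined the order of $E_*(\delta)$. In class II it lies between $\delta^{1/2}$ and $\delta^{(2a+1)/(8a-4)}$. For parameters without a skipping contact whose interfaces have corners, or triple junctions with $d=3$, our only upper bound is Proposition~\ref{prop:bv}. Finally, for the vector-valued penalties of \cite{CTW}, the admissible values form a polyhedral complex instead of a chain, and it would be interesting to know which exponents arise there.

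\end{document}
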